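\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathcal{R}^{\alpha}}
\newcommand{\Ed}{\operatorname{E}(d)}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Db}{\textup{Db-TSW}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}

\title{Distance-Based Tree-Sliced Wasserstein Distance:\\ A Short Proof via Parallel Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distance-based Tree-Sliced Wasserstein (Db-TSW) distance compares two measures after dividing their mass among several lines by a splitting map. Its theory rests on one theorem: the associated Radon Transform is injective when the splitting map is invariant under Euclidean motions. The published proof averages over all systems of lines. We give a proof of a few lines that uses no averaging. When the lines of a system are parallel, the splitting weights add up to one and disappear, and what remains is the Fourier transform of the input. Injectivity therefore holds for \emph{every} splitting map and all finite signed measures. The same identity shows that Db-TSW is a metric when directions are sampled independently and uniformly, whatever the distribution of the root. A second short argument gives injectivity on any nonempty family of systems stable under Euclidean motions, including orthogonal systems. Finally, the Euclidean invariance of Db-TSW requires a hypothesis on the sampling measure. We prove it under that hypothesis and give a counterexample without it.
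\end{abstract}

\section{Introduction}

Optimal transport measures the difference between two probability distributions by the cost of moving one onto the other \citep{villani}. The problem is expensive in general, but it has explicit solutions on a line and on a tree \citep{le}. The Sliced Wasserstein distance takes advantage of the first case by averaging over projections onto lines \citep{rabin,bonneel}. It separates measures because their one-dimensional projections determine their Fourier transforms \citep{cw}.

Tree-sliced distances take advantage of the second case. A splitting map divides the mass at each point among $k$ lines, each part is projected onto its line, and the lines are glued into a tree. Each line then sees only a \emph{weighted} projection, and one must prove that no information is lost.

\paragraph{Related work.}
\citet{tswsl} introduced this construction with weights that depend only on the point. They proved injectivity by applying the classical Radon theorem to each weighted part of the input and using that the weights sum to one. \citet{dbtsw} let the weights depend on the lines as well, which leads to Db-TSW. The earlier argument then no longer applies, and weighted Radon transforms can indeed have a kernel, even for continuous, positive, rotation invariant weights \citep{gn}. To obtain injectivity, \citet{dbtsw} assume that the splitting map is invariant under the Euclidean group $\Ed$ and average the weight of one line over many systems. An invariance hypothesis also appears in the spherical and nonlinear versions of the theorem \citep{stsw,nonlinear}. We take the summation of weights from \citet{tswsl} and the Fourier step from \citet{cw}. What we add is the choice of systems on which that summation still works. We have not seen this choice used before.

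\paragraph{Contribution.} This paper has three parts.
\begin{enumerate}
\item We prove the injectivity theorem of \citet{dbtsw}, without its invariance hypothesis, from a single identity. In terms of the classical Radon Transform $\mathcal{R}$, its simplest case reads
\[
\sum_{j=1}^k \Rad_{\cL}f(t,j)=\mathcal{R}f(t,\theta)
\qquad\text{for }\cL=\bigl((0,\theta),\ldots,(0,\theta)\bigr).
\]
\item We deduce from the same identity that Db-TSW is a metric. For families that contain no parallel systems, we give a separate short argument.
\item We identify the hypothesis behind the $\Ed$-invariance of Db-TSW, and show that invariance fails for the splitting map and sampling process proposed by \citet{dbtsw}.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} states the two classical results we use. Section~\ref{sec:original} defines Db-TSW and describes the original proofs. Section~\ref{sec:radon} treats injectivity, and Section~\ref{sec:metric} treats the metric property and invariance. All proofs are in Appendix~\ref{app}. The proof of the main theorem, in Appendix~\ref{app:main}, depends on none of the others.

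\section{Preliminaries}\label{sec:prelim}

All measures are Borel. We write $|\cdot|$ for the Euclidean norm, $\mathcal{P}(\R^d)$ for the probability measures on $\R^d$, and $g\sharp\mu$ for the pushforward of $\mu$ by $g$. The support of a measure consists of the points all of whose open neighborhoods have positive measure.

\medskip\noindent\textbf{Fourier Transform.}
For a finite signed measure $\eta$ on $\R^d$, let $\hat\eta(\xi)=\int e^{\ii\ip{\xi}{y}}\,d\eta(y)$. The uniqueness theorem states that $\hat\eta\equiv0$ implies $\eta=0$ \citep[Chapter~1]{rudin}.

\medskip\noindent\textbf{Wasserstein Distance.}
For probability measures $m,m'$ on a complete separable metric space, $\W_1(m,m')$ is the least expected distance over all couplings of $m$ and $m'$. The Kantorovich--Rubinstein theorem \citep[Theorem~1.14]{villani} states that
\begin{equation}\label{eq:KR}
\W_1(m,m')=\sup\Bigl\{\int\varphi\,d(m-m') : \varphi \text{ real, bounded and $1$-Lipschitz}\Bigr\}.
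\end{equation}
The function $\W_1$ is a metric, which may equal $+\infty$ in the absence of first moments. We accordingly allow metrics to take the value $+\infty$ and treat finiteness separately.

\section{The original Db-TSW and the role of $\Ed$-invariance}\label{sec:original}

\subsection{Review of Db-TSW}

We state the definitions of \citet{tswsl,dbtsw} for measures, so that densities and empirical distributions are covered together.

\medskip\noindent\textbf{Radon Transform on Systems of Lines.}
A \emph{system of lines} is an element $\cL=((x_j,\theta_j))_{j=1}^k$ of $\mathbb{L}^d_k=(\R^d\times\Sph)^k$. Its points are indexed by $X=\R\times\{1,\ldots,k\}$, where $(t,j)$ stands for the point $x_j+t\theta_j$ of line $j$. A \emph{splitting map} is a continuous map $\alpha\colon\R^d\times\mathbb{L}^d_k\to[0,1]^k$ with $\sum_j\alpha(y,\cL)_j=1$. For a finite signed measure $\eta$ on $\R^d$, the measure $\Rad_\cL\eta$ on $X$ is defined by
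\begin{equation}\label{eq:def}
\int_X\varphi\;d\Rad_\cL\eta=\sum_{j=1}^k\int_{\R^d}\alpha(y,\cL)_j\,\varphi\bigl(\ip{y-x_j}{\theta_j},j\bigr)\,d\eta(y)
\end{equation}
for bounded Borel functions $\varphi$. The \emph{Radon Transform on Systems of Lines} is the linear map $\Rad\colon\eta\mapsto(\Rad_\cL\eta)_{\cL\in\mathbb{L}^d_k}$. If $\eta$ has density $f\in L^1(\R^d)$, then by Fubini's theorem $\Rad_\cL\eta$ has a density, whose value at $(t,j)$ is the integral of $f\,\alpha(\cdot,\cL)_j$ over the hyperplane $\ip{y-x_j}{\theta_j}=t$. This density is the function $\Rad_\cL f$ of \citet{dbtsw}.

\medskip\noindent\textbf{Tree systems.}
Fix a tree $\mathcal{T}$ with vertices $1,\ldots,k$. A \emph{tree system} is a system of lines together with a \emph{junction} $z_{ij}=z_{ji}$, common to lines $i$ and $j$, for each edge $\{i,j\}$ of $\mathcal{T}$. Tree systems form a closed subset $\mathbb{T}$ of $\mathbb{L}^d_k\times(\R^d)^{k-1}$. Let $\tau_{ij}=\ip{z_{ij}-x_i}{\theta_i}$ be the coordinate of $z_{ij}$ on line $i$. Gluing $(\tau_{ij},i)$ to $(\tau_{ji},j)$ for each edge turns $X$ into a complete separable metric tree, with path-length metric $d_\cL$. Lines that coincide in $\R^d$ are kept as separate copies of $\R$. A tree system is \emph{concurrent} if all $x_j$ and $z_{ij}$ equal one point, the \emph{root}. It is \emph{orthogonal} if, in addition, its directions are pairwise orthogonal.

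\medskip\noindent\textbf{The distance.}
For $\mu,\nu\in\mathcal{P}(\R^d)$, let $\W_\cL(\mu,\nu)$ be the $\W_1$ distance between the images of $\Rad_\cL\mu$ and $\Rad_\cL\nu$ on the glued tree. Given a measure $\sigma$ on $\mathbb{T}$, set
\begin{equation}\label{eq:db}
\Db_\sigma(\mu,\nu)=\int_{\mathbb{T}}\W_\cL(\mu,\nu)\,d\sigma(\cL).
\end{equation}
Restricting to concurrent systems, or to systems of distinct lines, amounts to a choice of $\sigma$. Appendix~\ref{app:well} checks that the integrand is measurable. It also checks that the integral is finite when $\mu$, $\nu$ and $\sigma$ are probability measures with finite first moments.

\subsection{$\Ed$-invariance in the original proofs}\label{sec:old}

An element of $\Ed$ is a map $gy=Qy+v$ with $Q$ orthogonal and $v\in\R^d$. It sends a line $(x,\theta)$ to $(gx,Q\theta)$ and a junction $z$ to $gz$. A splitting map is \emph{$\Ed$-invariant} if $\alpha(gy,g\cL)=\alpha(y,\cL)$ for all $g$, $y$ and $\cL$. For such maps, \citet{dbtsw} state that $\Rad$ is injective on $L^1(\R^d)$ (their Theorem~4.3), and deduce that Db-TSW is an $\Ed$-invariant metric (their Theorem~5.2).

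Their proof of injectivity partitions $\mathbb{L}^d_k$ according to the direction of one line. Three intermediate results show that the group permutes the parts, that the average weight of that line over a part is a constant, and that the $k$ constants sum to one. A further average then recovers a nonzero multiple of $\mathcal{R}f$. The measure used for these averages is treated both as translation invariant and as having mass one. No such measure exists, since the law of $x_1$ would be a translation invariant probability measure on $\R^d$. The argument is therefore a formal one.

Their proof of the metric theorem uses two further properties of $\sigma$. It takes the vanishing of \eqref{eq:db} to imply $\W_\cL=0$ on an entire $\Ed$-stable family, and it replaces $d\sigma(g\cL)$ by $d\sigma(\cL)$. Section~\ref{sec:metric} makes both explicit.

\section{Radon Transform with arbitrary splitting maps}\label{sec:radon}

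\subsection{Parallel lines and injectivity}

Call a system \emph{parallel to $\theta$} if $\theta_1=\cdots=\theta_k=\theta$. The points $x_j$ are arbitrary, so the lines may be distinct. All $k$ projections of a point $y$ onto such a system lie at the same height $\ip{y}{\theta}$. The distribution of heights is thus the same however the mass is split. To express this, place $\Rad_\cL\eta$ back in $\R^d$ and take its Fourier transform:
\begin{equation}\label{eq:F}
F_\eta(\xi,\cL)=\int_X e^{\ii\ip{\xi}{x_j+t\theta_j}}\;d\Rad_\cL\eta(t,j).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha$ be any splitting map and $\eta$ a finite signed measure on $\R^d$. If $\cL$ is parallel to $\theta$, then
\begin{equation}\label{eq:key}
F_\eta(s\theta,\cL)=\hat\eta(s\theta)\qquad\text{for all }s\in\R.
\end{equation}
Consequently, $\Rad$ is injective on finite signed measures, and in particular on $L^1(\R^d)$.
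\end{theorem}

Appendix~\ref{app:main} contains the proof. It needs only one system for each direction.

\begin{remark}
Invariance can be dropped from two later injectivity theorems in the same way. The spatial transform of \citet{nonlinear} is $\eta\mapsto\Rad(h\sharp\eta)$ for a continuous injection $h$ into a Euclidean space. It is injective by Theorem~\ref{thm:main}, since $\eta(K)=(h\sharp\eta)(h(K))$ for compact $K$. The spherical transform of \citet{stsw} gives a point $y\in\mathbb{S}^d$ the coordinate $t=\arccos\ip{x}{y}$ on every ray of a tree rooted at $x\in\mathbb{S}^d$. Integrating $e^{\ii s\cos t}$ over all rays returns $\hat\eta(sx)$, where $\eta$ is viewed as a measure on $\R^{d+1}$.
\end{remark}

\subsection{Families without parallel lines}

In a remark closing their Appendix~B.3, \citet{dbtsw} also assert injectivity on every nonempty $\Ed$-stable family of systems. Such a family need not contain parallel systems, as the orthogonal family shows. The next result proves this assertion. We write $\cL-v$ for the translate of $\cL$ by $-v$.

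\begin{proposition}\label{prop:orbit}
Let $\alpha$ be $\Ed$-invariant, let $A\subset\mathbb{L}^d_k$ be nonempty and $\Ed$-stable, and let $\eta$ be a finite signed measure. If $\Rad_\cL\eta=0$ for all $\cL\in A$, then $\eta=0$. It is enough that, for each $\cL\in A$, we have $\Rad_{\cL-v}\eta=0$ for Lebesgue almost every $v$.
\end{proposition}

Appendix~\ref{app:orbit} contains the proof.

\begin{remark}
That proof keeps the idea of \citet{dbtsw} of making one weight constant by averaging, but it averages over translations only, against an integrable kernel. Recovering a constant as a limit of combinations of translates is a classical theme in the spectral analysis of bounded functions \citep{beurling,koosis}. Recentering near a supremum is familiar from proofs of the theorem of \citet{cd}. No result from those works is needed.
\end{remark}

\section{Distance-Based Tree-Sliced Wasserstein Distance as a metric}\label{sec:metric}

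\subsection{The metric property}

Some condition on $\sigma$ is necessary. Suppose that $k<d$, that $\alpha$ is constant and that $\sigma$ is a point mass. Then Db-TSW cannot distinguish two points whose difference is orthogonal to all $k$ directions.

\begin{theorem}\label{thm:metric}
$\Db_\sigma$ is a metric on $\mathcal{P}(\R^d)$ under either of the following conditions:
\begin{enumerate}
\item[\textup{(a)}] $\alpha$ is any splitting map, and for every $\theta\in\Sph$ the set $\supp\sigma$ contains a system parallel to $\theta$;
\item[\textup{(b)}] $\alpha$ is $\Ed$-invariant, and $\supp\sigma$ contains a nonempty $\Ed$-stable set.
\end{enumerate}
Moreover, if $\alpha$ is $\Ed$-invariant, then for every $\sigma$ and every $g\in\Ed$,
\begin{equation}\label{eq:equiv}
\Db_{g\sharp\sigma}(g\sharp\mu,g\sharp\nu)=\Db_\sigma(\mu,\nu).
\end{equation}
In particular, if $\alpha$ and $\sigma\neq0$ are both $\Ed$-invariant, then $\Db_\sigma$ is an $\Ed$-invariant metric.
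\end{theorem}

Appendix~\ref{app:metric} contains the proof. The last sentence is Theorem~5.2 of \citet{dbtsw} under the hypotheses that its proof uses.

\subsection{Choices for the sampling measure}

\noindent\textbf{Independent directions.}
The concurrent sampler of \citet{dbtsw} and the chain sampler of \citet{tswsl} build a tree system continuously from some position parameters and $k$ directions, all drawn independently. If the directions are uniform, or merely have full support, then $(\theta,\ldots,\theta)$ lies in the support of their joint law for every $\theta$. Hence (a) holds, even if parallel systems have probability zero. The root may be uniform on a cube, or even fixed. The original argument does not reach these cases, because it needs every translate of a system.

\medskip\noindent\textbf{Orthogonal directions.}
Let the directions form a uniformly random orthonormal $k$-frame, and let the root be independent of them with full support in $\R^d$. Then (b) holds for every invariant $\alpha$. This includes the Gaussian roots in the diffusion experiments of \citet{dbtsw}. Orthogonal directions with roots confined to a bounded set are covered neither by their argument nor by ours.

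\medskip\noindent\textbf{Invariance.}
By \eqref{eq:equiv}, an invariant $\alpha$ makes Db-TSW invariant under every motion that preserves $\sigma$. With uniform directions and an isotropic Gaussian root, these include all motions fixing the mean of the root. However, no probability measure on $\mathbb{T}$ is preserved by all translations. An $\Ed$-invariant $\sigma\ne0$ has infinite mass, and in that case we do not claim that \eqref{eq:db} is finite. For probability measures $\sigma$, the invariance clause of the original Theorem~5.2 is false in general. It fails already for the splitting map proposed there,
\begin{equation}\label{eq:softmax}
\alpha(y,\cL)_j=\frac{\exp\bigl(\delta\operatorname{dist}(y,l_j)\bigr)}{\sum_{i=1}^k\exp\bigl(\delta\operatorname{dist}(y,l_i)\bigr)},\qquad l_j=x_j+\R\theta_j,\quad \delta\in\R .
\end{equation}

\begin{proposition}\label{prop:counter}
Let $d=2$ and $k\ge2$, and let $\alpha$ be given by \eqref{eq:softmax} with $\delta\neq0$. Let $\sigma$ be the law of a concurrent system with independent uniform directions and a root of finite first moment, such as a uniform point of $[-1,1]^2$. Then $\Db_\sigma$ is not translation invariant, even on compactly supported densities.
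\end{proposition}

Appendix~\ref{app:counter} contains the proof.

\section{Conclusion}

The Radon Transform on Systems of Lines is injective because its values on parallel systems add up to the classical Radon Transform. By continuity, the same fact makes Db-TSW a metric for independent uniform directions. Neither conclusion requires any symmetry of the splitting map, so any continuous choice, including a learned one, may be used. We needed symmetry only for families without parallel systems and for the invariance of the distance, which also depends on the sampling measure.

\begin{thebibliography}{99}

\bibitem[Beurling(1945)]{beurling}
A.~Beurling. Un th\'eor\`eme sur les fonctions born\'ees et uniform\'ement continues sur l'axe r\'eel. \emph{Acta Mathematica}, 77, 1945.

\bibitem[Bonneel et~al.(2015)]{bonneel}
N.~Bonneel, J.~Rabin, G.~Peyr\'e, and H.~Pfister. Sliced and Radon Wasserstein barycenters of measures. \emph{Journal of Mathematical Imaging and Vision}, 51, 2015.

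\bibitem[Choquet \& Deny(1960)]{cd}
G.~Choquet and J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 250, 1960.

\bibitem[Cram\'er \& Wold(1936)]{cw}
H.~Cram\'er and H.~Wold. Some theorems on distribution functions. \emph{Journal of the London Mathematical Society}, 11, 1936.

\bibitem[Goncharov \& Novikov(2017)]{gn}
F.~Goncharov and R.~Novikov. An example of non-uniqueness for Radon transforms with continuous positive rotation invariant weights. arXiv:1709.09954, 2017.

\bibitem[Koosis(1966)]{koosis}
P.~Koosis. On the spectral analysis of bounded functions. \emph{Pacific Journal of Mathematics}, 16(1), 1966.

\bibitem[Le et~al.(2019)]{le}
T.~Le, M.~Yamada, K.~Fukumizu, and M.~Cuturi. Tree-sliced variants of Wasserstein distances. In \emph{NeurIPS}, 2019.

\bibitem[Rabin et~al.(2011)]{rabin}
J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot. Wasserstein barycenter and its application to texture mixing. In \emph{Scale Space and Variational Methods in Computer Vision}, 2011.

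\bibitem[Rudin(1962)]{rudin}
W.~Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem[Tran et~al.(2024)]{tswsl}
V.-H. Tran, T.~Pham, T.~Tran, K.~N.~M. Nguyen, T.~Chu, T.~Le, and T.~M. Nguyen. Tree-sliced Wasserstein distance: A geometric perspective. arXiv:2406.13725, 2024. Published in \emph{ICML}, 2025.

\bibitem[Tran et~al.(2025a)]{dbtsw}
V.-H. Tran, K.~N.~M. Nguyen, T.~Pham, T.~Chu, T.~Le, and T.~M. Nguyen. Distance-based tree-sliced Wasserstein distance. In \emph{ICLR}, 2025a. arXiv:2503.11050.

\bibitem[Tran et~al.(2025b)]{stsw}
V.-H. Tran, T.~Chu, K.~N.~M. Nguyen, T.~Pham, T.~Le, and T.~M. Nguyen. Spherical tree-sliced Wasserstein distance. In \emph{ICLR}, 2025b. arXiv:2503.11249.

\bibitem[Tran et~al.(2025c)]{nonlinear}
T.~Tran, V.-H. Tran, T.~Chu, T.~Pham, L.~El~Ghaoui, T.~Le, and T.~M. Nguyen. Tree-sliced Wasserstein distance with nonlinear projection. In \emph{ICML}, 2025c. arXiv:2505.00968.

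\bibitem[Villani(2003)]{villani}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\appendix

\section{Theoretical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\cL$ be parallel to $\theta$. At $t=\ip{y-x_j}{\theta}$ we have $\ip{\theta}{x_j+t\theta}=\ip{\theta}{y}$, for every $j$. So \eqref{eq:def} gives
\[
F_\eta(s\theta,\cL)=\int_{\R^d}\Bigl(\sum_{j=1}^k\alpha(y,\cL)_j\Bigr)e^{\ii s\ip{\theta}{y}}\,d\eta(y)=\hat\eta(s\theta).
\]
If $\Rad\eta=0$, the left side vanishes for all $s$ and $\theta$. Hence $\hat\eta\equiv0$, and $\eta=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orbit}}\label{app:orbit}

\begin{proof}
Fix $s\in\R$ and $\theta\in\Sph$. Choose $\cL\in A$ and an index $j$ with $\alpha(0,\cL)_j>0$. Applying an orthogonal map to $\cL$ preserves both properties, so we may assume $\theta_j=\theta$. Put $a(y)=\alpha(y,\cL)_j$. Invariance gives $\alpha(y,\cL-v)_j=a(y+v)$. Apply \eqref{eq:def} to $\cL-v$, with $\varphi$ equal to $e^{\ii s(t+\ip{x_j-v}{\theta})}$ on line $j$ and to zero on the other lines. This yields
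\begin{equation}\label{eq:conv}
\int_{\R^d}a(y+v)\,e^{\ii s\ip{\theta}{y}}\,d\eta(y)=0\qquad\text{for almost every }v.
\end{equation}
For $\varepsilon>0$, let $b_\varepsilon=a*e^{-\varepsilon|\cdot|}$. This function is bounded and strictly positive, since $a$ is continuous, $0\le a\le1$ and $a(0)>0$. By Fubini's theorem, \eqref{eq:conv} holds for \emph{every} $v$ with $b_\varepsilon$ in place of $a$. The triangle inequality, applied in the exponent of the kernel, gives
\[
e^{-\varepsilon|y|}\le \frac{b_\varepsilon(y+v)}{b_\varepsilon(v)}\le e^{\varepsilon|y|}.
\]
Choose $v_\varepsilon$ with $b_\varepsilon(v_\varepsilon)\ge\frac12\sup b_\varepsilon$. At $v=v_\varepsilon$ the ratio is at most $2$, and for each $y$ it tends to $1$ as $\varepsilon\to0$. By dominated convergence,
\[
\hat\eta(s\theta)=\lim_{\varepsilon\to0}\int_{\R^d}\frac{b_\varepsilon(y+v_\varepsilon)}{b_\varepsilon(v_\varepsilon)}\,e^{\ii s\ip{\theta}{y}}\,d\eta(y)=0 .
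\]
Since $s$ and $\theta$ were arbitrary, $\eta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

\begin{proof}
Each $\W_\cL$ is nonnegative and symmetric, vanishes when $\mu=\nu$, and satisfies the triangle inequality. Integration preserves these properties. Suppose now that $\Db_\sigma(\mu,\nu)=0$, and put $\eta=\mu-\nu$. Then $\W_\cL(\mu,\nu)=0$ for $\sigma$-almost every $\cL$. For such $\cL$, the image of $\Rad_\cL\eta$ on the glued tree is zero.

\medskip\noindent\textbf{Positive definiteness under (a).}
The integrand of \eqref{eq:F} takes equal values at glued points. Hence $F_\eta(\xi,\cdot)=0$ $\sigma$-almost everywhere, for each $\xi$. By \eqref{eq:def} and dominated convergence, $F_\eta(\xi,\cdot)$ is continuous, so it vanishes on $\supp\sigma$. Now (a) and \eqref{eq:key} give $\hat\eta\equiv0$, and $\mu=\nu$.

\medskip\noindent\textbf{Positive definiteness under (b).}
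The $\sigma$-null set where $\W_\cL(\mu,\nu)>0$ is open by Lemma~\ref{lem:well}, so it does not meet $\supp\sigma$. Let $\cL$ belong to the stable set in (b). Gluing affects only the finitely many points $(\tau_{ij},i)$ of $X$, and translating $\cL$ does not change them. So for every $v$, the measure $\Rad_{\cL-v}\eta$ is concentrated on these points. Its mass at $(\tau_{ij},i)$ is bounded in absolute value by
\[
|\eta|\bigl(\{y:\ip{y-x_i+v}{\theta_i}=\tau_{ij}\}\bigr),
\]
where $|\eta|$ is the total variation measure. Only countably many hyperplanes normal to $\theta_i$ have positive $|\eta|$-measure, so this bound is zero for almost every $v$. Thus $\Rad_{\cL-v}\eta=0$ for almost every $v$, and Proposition~\ref{prop:orbit} gives $\mu=\nu$.

\medskip\noindent\textbf{Invariance.}
This step is the change of variables of \citet{dbtsw}. Replacing $(y,\cL)$ by $(gy,g\cL)$ changes neither the weights, nor the coordinates $\ip{y-x_j}{\theta_j}$, nor the numbers $\tau_{ij}$. Therefore $\W_{g\cL}(g\sharp\mu,g\sharp\nu)=\W_\cL(\mu,\nu)$, and integration against $\sigma$ gives \eqref{eq:equiv}. If $\sigma\neq0$ is $\Ed$-invariant, then its support is nonempty and $\Ed$-stable. So (b) holds, and \eqref{eq:equiv} is the asserted invariance.
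\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Let $\mu_y$ be the uniform distribution on the unit disc centered at $y$. For fixed $y\ne0$, the numbers $|\ip{y}{\theta_j}|$ are almost surely distinct and positive. Let $j(y)$ be the index of the smallest if $\delta>0$, and of the largest if $\delta<0$. Let $p(y)$ be the point of line $j(y)$ with coordinate $\ip{y}{\theta_{j(y)}}$, and let $p(0)$ be the root. By rotation invariance of the directions, there is a constant $c>0$ such that
\begin{equation}\label{eq:c}
\mathbb{E}\,d_\cL\bigl(p(0),p(y)\bigr)=c\,|y|\qquad\text{for all }y.
\end{equation}

Fix such a system, with root $x$, and let $R\ge1$. On the support of $\mu_{Ry}$, the coordinate along line $j$ is $R\ip{y}{\theta_j}$ and the distance to line $j$ is $R(|y|^2-\ip{y}{\theta_j}^2)^{1/2}$, each with an error of at most $1+|x|$. For $y\neq0$, the weight \eqref{eq:softmax} of line $j(y)$ therefore tends to $1$ uniformly on that support as $R\to\infty$.

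Divide all coordinates on the tree by $R$, which divides distances by $R$. The rescaled measures $\Rad_\cL\mu_{Ry}$ lie within distance $|y|+1+|x|$ of the root, and they converge in $\W_1$ to the point mass at $p(y)$. This holds for $y=0$ as well. Since $\mathbb{E}|x|<\infty$, dominated convergence gives
\[
\lim_{R\to\infty}\frac1R\,\Db_\sigma(\mu_{Ry},\mu_{Ry'})=\mathbb{E}\,d_\cL\bigl(p(y),p(y')\bigr).
\]

Let $e_1,e_2$ be the standard basis. Since $\ip{e_1}{\theta_j}^2+\ip{e_2}{\theta_j}^2=1$, these two vectors rank the lines in opposite orders. As $k\ge2$, it follows that $j(e_1)\ne j(e_2)$ almost surely, so the path from $p(e_1)$ to $p(e_2)$ passes through the root. By \eqref{eq:c},
\[
\frac1R\,\Db_\sigma(\mu_{Re_1},\mu_{Re_2})\longrightarrow2c,
\qquad
\frac1R\,\Db_\sigma(\mu_{0},\mu_{R(e_2-e_1)})\longrightarrow\sqrt2\,c .
\]
The second pair is the translate of the first by $-Re_1$, yet the two distances differ for large $R$.
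\end{proof}

\subsection{Db-TSW is well defined}\label{app:well}

\begin{lemma}\label{lem:well}
For $\mu,\nu\in\mathcal{P}(\R^d)$, the function $\cL\mapsto\W_\cL(\mu,\nu)$ is lower semicontinuous on $\mathbb{T}$, and hence measurable. If $M$ is the largest of the numbers $|x_j|$ and $|z_{ij}|$, then
\[
\W_\cL(\mu,\nu)\le\int_{\R^d}|y|\,d(\mu+\nu)(y)+4kM .
\]
\end{lemma}

\begin{proof}
Regard $d_\cL$ as a pseudometric on $X$. On a single line it is $|t-u|$. If $i\neq j$ and $i=i_0,\ldots,i_m=j$ is the path in $\mathcal{T}$, then
\begin{equation}\label{eq:path}
d_\cL\bigl((t,i),(u,j)\bigr)=|t-\tau_{i_0i_1}|+\sum_{r=1}^{m-1}|\tau_{i_ri_{r-1}}-\tau_{i_ri_{r+1}}|+|\tau_{i_mi_{m-1}}-u| .
\end{equation}
We have $|\tau_{ij}|\le2M$ and $|\ip{y-x_j}{\theta_j}|\le|y|+M$. So any projection of $y$ is within $|y|+|y'|+4kM$ of any projection of $y'$, and the product coupling gives the bound.

Let $\cL_n\to\cL$ in $\mathbb{T}$. By \eqref{eq:path}, $\varepsilon_n=\sup|d_{\cL_n}-d_\cL|$ tends to $0$. Let $\varphi$ be real, bounded and $1$-Lipschitz for $d_\cL$. Then $\varphi_n(p)=\inf_{q\in X}\bigl(\varphi(q)+d_{\cL_n}(p,q)\bigr)$ is $1$-Lipschitz for $d_{\cL_n}$ and satisfies $\varphi-\varepsilon_n\le\varphi_n\le\varphi$. Using $\varphi_n$ in \eqref{eq:KR}, and then dominated convergence in \eqref{eq:def}, we obtain
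\[
\W_{\cL_n}(\mu,\nu)\ \ge\ \int_X\varphi\;d\Rad_{\cL_n}(\mu-\nu)-\varepsilon_n\ \longrightarrow\ \int_X\varphi\;d\Rad_{\cL}(\mu-\nu).
\]
Taking the supremum over $\varphi$ gives $\liminf_n\W_{\cL_n}(\mu,\nu)\ge\W_\cL(\mu,\nu)$.
\end{proof}

\end{document}
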